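# CONVEX PROGRAMS WITH CARDINALITY CONSTRAINTS: THE ORACLE COMPLEXITY OF GLOBAL OPTIMIZATION BY REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularization methods for cardinality-constrained programs are usually analyzed as local methods. We determine what regularization can achieve globally when the objective function and the remaining constraints are convex. Suppose that the $n$ variables lie in $[-1,1]$ and that at most $\kappa$ of them may be nonzero. The task is to find a feasible point of the regularized program with parameter $t\in(0,1)$ whose objective value does not exceed the global minimum of the original problem. We show that $2(3D)^\kappa$ convex programs suffice, where $D=\min\{n/\kappa,1/t\}$. We also show that every method with oracle access to the objective, randomized or not, needs at least $(cD)^\kappa-1$ of them, for an absolute constant $c>0$. Thus regularization removes the dimension from this count, whereas for $t=0$ enumeration of all supports is essentially optimal. Corresponding bounds hold in every $\ell_p$-norm with $p>1$. The same arguments show that minimizing a 1-Lipschitz convex function to accuracy $\varepsilon$ over the exactly $\kappa$-sparse vectors of the Euclidean unit ball takes $\min\{n/\kappa,\varepsilon^{-2}\}^\kappa$ subgradient evaluations, up to a constant factor in the base and one logarithmic factor.

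**Key words.** cardinality constraints, global minima, regularization method, oracle complexity, Lagrange multipliers, multilevel codes

**AMS subject classifications.** 90C26, 90C30, 90C60, 68Q27

## 1. Introduction.

The subject of this paper is the program

$$
(1.1)\qquad \min_x f(x)\quad\text{s.t.}\quad x\in X,\quad \|x\|_0\le\kappa .
$$

Here $f:\mathbb R^n\to\mathbb R$ and $X\subseteq\mathbb R^n$ are convex, $\|x\|_0$ counts the nonzero components of $x$, and $1\le\kappa<n$. We write $v^*$ for the optimal value. Portfolio selection with a limited number of assets [3] and best subset regression are standard examples. Trying all supports solves (1.1) at the price of $\binom n\kappa$ convex programs.

Burdakov, Kanzow, and Schwartz [7] rewrote (1.1) as a continuous program with constraints $x_iy_i=0$, and then enlarged its feasible set by means of a parameter $t>0$. They proved, under a constraint qualification, that KKT points of the regularized programs accumulate at M-stationary points. Later work treats the Scholtes regularization [6], augmented Lagrangian methods [12], the critical point theory of the reformulation [15], and B-stationarity [4]. These results do not compare the computed objective value with $v^*$.

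The experiments in [7] suggest that more is true. The regularized method often came within one percent of a mixed-integer solver, while the unregularized reformulation did much worse. The authors proposed the larger feasible set as a possible reason, and they suggested using techniques for binary problems to come nearer to a global minimum. This raises a question: does regularization make the *global* problem easier, and by how much?

We answer this question for convex data. Call a feasible point of the regularized program a *$t$-solution* if its objective value is at most $v^*$. Let $X$ lie in the unit ball of the $\ell_p$-norm, $1<p\le\infty$, and measure the violation of $x_iy_i=0$ in the same norm. Our main result, Theorem 4.3, states that the number $N$ of convex programs needed to find a $t$-solution satisfies

$$
(1.2)\qquad (c_pD)^\kappa-1\le N\le 2(3D)^\kappa,\qquad D=\min\{n/\kappa,\ t^{-q}\},\qquad \tfrac1p+\tfrac1q=1,
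$$

where $c_p>0$ depends only on $p$. The regularizations of [6, 7] correspond to $p=\infty$ and $q=1$. They make the problem behave as if it had at most $\kappa/t$ variables.

The upper bound is deterministic and needs no constraint qualification. It rests on the following observation: whenever a convex piece of the regularized program has a value above $v^*$, its multiplier vector puts a fraction $t^q$ of its weight on an optimal support. The lower bound holds in an oracle model in which one step may minimize the sum of $f$ and any closed convex function with bounded domain. It uses no complexity hypothesis. Its main ingredient is a multilevel code whose minimum distances decrease geometrically from level to level.

The closest earlier idea is due to Brakensiek and Guruswami [5]. Given a linear system with a 0-1 solution, they find a solution with components near 0 or 1 by a random walk whose steps are computed by linear programming. Their running time is exponential in $n$, with a base that decreases as the tolerance grows. Sampling an element of an optimal solution with a fixed probability is also a standard device in parameterized algorithms [9]. Tree search along large gradient components appears in compressed sensing [14]. The oracle complexity of general mixed-integer convex programs is exponential in the number of integer variables [2].

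For sparse regression, the approximation algorithms in [8, 11, 20] take time $n^{\Omega(\kappa)}$, and [10, 20] contain conditional lower bounds of that form. Those papers do not make our norm assumptions, so their bounds and ours concern different classes of instances. Polynomial-time methods are available if the support may be enlarged [1, 21]; see [17] for the limits of that approach. To our knowledge, neither inequality in (1.2) was known in the range $t^{-q}\ll n/\kappa$.

Section 2 introduces the regularized programs and the oracle model. Section 3 presents the method. Section 4 proves the lower bounds and compares different regularizations. Section 5 treats two problem classes in which the output is exactly sparse, and section 6 contains final remarks.

Notation: We write $[n]=\{1,\dots,n\}$ and $S^c=[n]\setminus S$. The all-ones vector is $e$, the indicator vector of $S$ is $1_S$, and $x\circ y$ is the componentwise product. We put $x_S=x\circ1_S$ and $y(S)=\sum_{i\in S}y_i$. The normal cone of a convex set $K$ at $x$ is $\mathcal N_K(x)$. The exponent conjugate to $p$ is always $q$, and $1/\infty=0$.

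## 2. Preliminaries.

Let $1\le p\le\infty$. In sections 2–4, an *instance* consists of a continuously differentiable convex function $f$ and a compact convex set $X\subseteq\{x\mid\|x\|_p\le1\}$ such that (1.1) is feasible. Put

$$
Y:=\{y\in[0,1]^n\mid e^Ty\ge n-\kappa\}.
$$

As shown in [7], $\|x\|_0\le\kappa$ holds if and only if $x\circ y=0$ for some $y\in Y$. For $0\le t<1$ we consider the regularized program

$$
\mathrm R_p(t):\qquad \min_{x,y} f(x)\quad\text{s.t.}\quad x\in X,\quad y\in Y,\quad \|x\circ y\|_p\le t .
$$

For $p=\infty$ this is the Scholtes-type regularization of [6]. The program used in [7] can be written as

$$
\mathrm{NLP}(t):\qquad \min_{x,y} f(x)\quad\text{s.t.}\quad x\in X,\quad y\in Y,\quad \min\{|x_i|,y_i\}\le t\quad\forall i\in[n].
$$

**DEFINITION 2.1.** A *$t$-solution* is a feasible point $(x,y)$ of $\mathrm R_p(t)$ with $f(x)\le v^*$. It is *binary* if $y\in\{0,1\}^n$.

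A $t$-solution need not minimize $\mathrm R_p(t)$, but it has the property for which one would want such a minimizer. As $t\downarrow0$, every accumulation point $(x,y)$ of $t$-solutions satisfies $x\circ y=0$ and $f(x)\le v^*$, so $x$ is a global minimizer of (1.1).

For $p=\infty$, a binary $t$-solution has at most $\kappa$ components with $|x_i|>t$. Moreover,

$$
(2.1)\qquad \text{binary and feasible for }\mathrm R_\infty(t)\ \Longrightarrow\ \text{feasible for }\mathrm{NLP}(t)\ \Longrightarrow\ \text{feasible for }\mathrm R_\infty(t).
$$

The second implication uses $|x_i|\le1$. Upper bounds for binary $t$-solutions and lower bounds for arbitrary $t$-solutions therefore apply to both regularizations.

We next specify what is counted.

**DEFINITION 2.2.** A *query* is a proper, closed, convex function $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ with bounded domain. A *valid answer* is a triple $(x,f(x),g)$ with $g\in\partial f(x)$ and $-g\in\partial h(x)$. In particular, $x$ minimizes $f+h$.

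A *method* knows $n,\kappa,p,t$, and $X$, and has access to $f$ through queries only. We denote by $N_p(n,\kappa,t)$ the least $T$ for which some randomized method makes at most $T$ queries and returns a $t$-solution with probability at least $1/2$, for every instance and every choice of valid answers.

Thus one query solves one convex program exactly. If $h$ is the indicator function of a point, the query is an ordinary first-order evaluation in the sense of [19].

The following example shows that $t$-solutions retain the combinatorial content of (1.1).

*Example 1.* Let $p=\infty$ and $f=0$. Let $X$ consist of all $x\in[0,1]^n$ with $x_i+x_j\ge1$ for the edges $ij$ of a graph. Then (1.1) is feasible if and only if the graph has a vertex cover of size at most $\kappa$. For $t<1/2$, the set $\{i\mid x_i>t\}$ of any binary $t$-solution is such a cover.

## 3. Regularization method and its complexity.

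In this section $1<p\le\infty$ and $0<t<1$. We describe the subproblems in section 3.1, construct a search tree in section 3.2, and combine the two in section 3.3.

### 3.1. The convex subproblems.

For $S\subseteq[n]$ with $|S|\le\kappa$, fixing $y=1_{S^c}$ turns $\mathrm R_p(t)$ into the convex program

$$
\mathrm P(S):\qquad \min_x f(x)\quad\text{s.t.}\quad x\in X\cap C_S,\qquad C_S:=\{x\mid\|x_{S^c}\|_p\le t\}.
$$

Let $v(S)$ be its optimal value and $x^S$ a solution, with $v(S)=+\infty$ if the program is infeasible.

**LEMMA 3.1.** *At most one query determines $v(S)$, a solution $x^S$ if there is one, and a vector $\gamma$ with $\gamma_S=0$, $\|\gamma\|_q=1$, and*

$$
(3.1)\qquad \gamma^Tz\ge t\qquad\text{for all }z\in X\text{ with }f(z)<v(S).
$$

*Proof.* If $X\cap C_S=\emptyset$, put $G:=X$. Otherwise query the indicator function of $X\cap C_S$ and put

$$
G:=\{z\in X\mid \nabla f(x^S)^T(z-x^S)<0\}.
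$$

In both cases $G$ is a known convex set disjoint from $C_S$. By convexity of $f$, it contains every $z\in X$ with $f(z)<v(S)$.

If $G$ is empty, any coordinate vector with index outside $S$ will do. Otherwise the separation theorem gives $\gamma\ne0$ with $\gamma^Tz\ge\sup_{x\in C_S}\gamma^Tx$ for all $z\in G$. The supremum is finite, so $\gamma_S=0$, and the supremum equals $t\|\gamma\|_q$. It remains to normalize $\gamma$. $\square$

When $\mathrm P(S)$ has Lagrange multipliers, no separate computation is needed. Suppose that $\gamma\in\mathcal N_{C_S}(x^S)$ and $-\nabla f(x^S)-\gamma\in\mathcal N_X(x^S)$. Then $\gamma^Tz>\gamma^Tx^S=t\|\gamma\|_q$ for all $z\in G$. So either $G$ is empty or the normalized multiplier of the regularized constraint satisfies (3.1).

### 3.2. The search tree.

The following construction will be used three times, so we state it abstractly. Fix $\theta\in(0,1)$. Suppose that every $S\subseteq[n]$ with $|S|<\kappa$ is assigned a probability vector $w^S$ that vanishes on $S$. In the applications, $w^S$ is computed when $S$ is first visited.

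Call a nonempty 0-1 word $\beta_1\cdots\beta_m$ a *passage word* if

$$
\beta_1+\dots+\beta_m\ge\theta m\qquad\text{and}\qquad \beta_1+\dots+\beta_l<\theta l\quad(1\le l<m).
$$

The nodes of the tree $\mathcal T_\theta$ are labeled by sets, and the root has the label $\emptyset$. Nodes with $|S|=\kappa$ are leaves. At a node with $|S|<\kappa$, list $S^c$ as $i_1,i_2,\dots$ in order of nonincreasing weight $w^S_i$. For each passage word of length at most $n-|S|$ with at most $\kappa-|S|$ ones, create a child with the label $S\cup\{i_l\mid\beta_l=1\}$.

**LEMMA 3.2.** (a) *The tree $\mathcal T_\theta$ has at most $(3/\theta)^j$ nodes whose labels have $j$ elements, and at most $2(3/\theta)^\kappa$ nodes in total.*

(b) *Suppose that some sets are designated as successful, among them a set $S^*$ with $|S^*|\le\kappa$, and that*

$$
(3.2)\qquad w^S(S^*)\ge\theta\qquad\text{for every unsuccessful }S\subseteq S^*.
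$$

*Then some node of $\mathcal T_\theta$ has a successful label.*

*Proof.* (a) Consider a node whose label has $j\ge1$ elements, and concatenate the passage words on its path from the root. The resulting word has $j$ ones and length at most $j/\theta$. No passage word is a proper prefix of another, so the concatenation determines the node. Every passage word ends in a one, so this remains true after padding with zeros to length $\lfloor j/\theta\rfloor$. Hence there are at most $\binom{\lfloor j/\theta\rfloor}{j}\le(3/\theta)^j$ such nodes. Summing over $j=0,\dots,\kappa$ gives the total.

(b) It suffices to show that a node with an unsuccessful label $S\subseteq S^*$ has a child whose label is a strictly larger subset of $S^*$. Note that $S\ne S^*$, so $|S|<\kappa$. Put $k=n-|S|$, $u_l=w^S_{i_l}$ for $l\le k$, and $u_{k+1}=0$. Let $\beta_l=1$ if $i_l\in S^*$, and $\beta_l=0$ otherwise. By (3.2) and summation by parts,

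$$
0\le\sum_{l=1}^k u_l(\beta_l-\theta)=\sum_{m=1}^k(u_m-u_{m+1})(\beta_1+\dots+\beta_m-\theta m).
$$

The coefficients $u_m-u_{m+1}$ are nonnegative and sum to $u_1>0$. Thus $\beta_1+\dots+\beta_m\ge\theta m$ for some $m\ge1$. The least such $m$ gives a passage word, and the corresponding child has the required property. $\square$

### 3.3. Complexity result.

The method solves $\mathrm P(S)$ at every node of $\mathcal T_\theta$, using

$$
\theta:=t^q,\qquad w_i^S:=|\gamma_i|^q,
$$

with $\gamma$ from Lemma 3.1. It returns $(x^S,1_{S^c})$ for a node with the least value $v(S)$.

There is also a randomized version. One run starts from $S=\emptyset$ and, as long as $|S|<\kappa$, adds to $S$ an index drawn according to $w^S$. It returns the best point found along the way.

**THEOREM 3.3.** *For every instance, the deterministic method returns a binary $t$-solution after at most $2(3t^{-q})^\kappa$ queries. One run of the randomized version makes at most $\kappa+1$ queries and returns a binary $t$-solution with probability at least $t^{q\kappa}$.*

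*Proof.* Let $x^*$ be a global minimizer of (1.1) with support $S^*$. Call $S$ successful if $v(S)\le v^*$. Since $x^*$ is feasible for $\mathrm P(S^*)$, the set $S^*$ is successful. If $S\subseteq S^*$ is unsuccessful, then (3.1) applies to $z=x^*$, and Hölder's inequality gives

$$
t\le\gamma^Tx^*\le\|\gamma_{S^*}\|_q\,\|x^*\|_p\le w^S(S^*)^{1/q}.
$$

This is (3.2), so the first assertion follows from Lemma 3.2.

At an unsuccessful set $S\subseteq S^*$, the randomized version draws an element of $S^*\setminus S$ with probability at least $\theta$. By induction on $|S^*\setminus S|$, a run that has reached $S\subseteq S^*$ meets a successful set with probability at least $\theta^{|S^*\setminus S|}$. Taking $S=\emptyset$ finishes the proof. $\square$

In particular, the deterministic method produces a guaranteed lower bound for $v^*$ that is at least as large as the global optimal value of the nonconvex program $\mathrm R_p(t)$. If $X$ lies in a ball of radius $R>t$ instead of the unit ball, scaling gives the same result with $t/R$ in place of $t$ in the bounds.

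The next statement covers the portfolio problems tested in [7].

**COROLLARY 3.4.** *Let $p=\infty$, let $f$ be convex quadratic, and let $X\subseteq[-1,1]^n$ be given by linear inequalities. If the data and $t$ are rational and (1.1) is feasible, then a binary $t$-solution can be computed in time $(3/t)^\kappa$ times a polynomial in the input length.*

*Proof.* Each $\mathrm P(S)$ is a convex quadratic program and can be solved in polynomial time [13]. Its multipliers are then found by linear programming. If $\mathrm P(S)$ is infeasible, a dual solution of $\min_{x\in X}\|x_{S^c}\|_\infty$ provides $\gamma$. The children of a node can be listed by examining at most $2(3/t)^{\kappa-|S|}$ words. By Lemma 3.2(a), this amounts to at most $2\kappa(3/t)^\kappa$ words for the whole tree. $\square$

## 4. Lower bounds.

Section 4.1 reduces lower bounds to a question about families of sparse vectors, and section 4.2 constructs a suitable family. The main result follows in section 4.3. Section 4.4 compares different regularizations. For the oracle bounds, $X$ is always the unit ball of the $\ell_p$-norm.

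### 4.1. Hiding a sparse solution.

Let $\omega$ be either $\frac12\|\cdot\|_2^2$ or $\|\cdot\|_2$. For a nonempty compact convex set $K$, put

$$
f_K(x):=\min_{z\in K}\omega(x-z).
$$

This function is convex. It is continuously differentiable for the first choice of $\omega$, which we use in this section. It is 1-Lipschitz for the second choice, which is needed in section 5. We use the following standard fact about infimal convolutions. For $\pi\in K$, the set

$$
(4.1)\qquad \partial\omega(x-\pi)\cap\mathcal N_K(\pi)
$$

is nonempty if and only if $\pi$ is the Euclidean projection of $x$ onto $K$, and in that case it equals $\partial f_K(x)$.

Let $\mathcal A\subseteq X$ consist of $M$ vectors with at most $\kappa$ nonzero components each. For an integer $m$ with $2\le m\le M$, define

$$
K_0:=\Big\{\sum_{a\in\mathcal A}\nu_aa\ \Big|\ \sum_{a\in\mathcal A}\nu_a=1,\ 0\le\nu_a\le\tfrac1m\Big\},\qquad K_a:=\operatorname{conv}(K_0\cup\{a\}).
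$$

Write $f_0=f_{K_0}$ and $f_a=f_{K_a}$. For each objective $f_a$, problem (1.1) has the optimal value $v^*=0$, attained at $a$.

**LEMMA 4.1.** *Suppose that a randomized method makes at most $T$ queries. Suppose also that, for every $a\in\mathcal A$ and all valid answers for $f_a$, it returns with probability at least $1/2$ a point $\hat x$ with $f_a(\hat x)<f_0(\hat x)$. Then*

$$
(4.2)\qquad T+1\ge\frac{M}{2(m-1)}.
$$

*Proof.* Let $g\in\partial f_0(x)$, and let $\pi$ be the projection of $x$ onto $K_0$. Say that $(x,g)$ *exposes* $a\in\mathcal A$ if $g^T(a-\pi)>0$. The mean of any $m$ distinct members of $\mathcal A$ lies in $K_0$, and $g\in\mathcal N_{K_0}(\pi)$. Hence at most $m-1$ members are exposed. If $a$ is not exposed, then $g\in\mathcal N_{K_a}(\pi)$, and (4.1) gives

$$
f_a(x)=f_0(x),\qquad g\in\partial f_a(x).
$$

For every query, fix an answer that is valid for $f_0$. Let the oracle for $f_a$ give the same answer whenever it is valid for $f_a$. As just shown, this is the case when the answer does not expose $a$.

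Now fix the random choices of the method and run it on $f_0$. Pair its output $\hat x$ with any element of $\partial f_0(\hat x)$. This pair and the at most $T$ answers together expose at most $(T+1)(m-1)$ members of $\mathcal A$. For every other $a$, the run on $f_a$ is identical and ends with $f_a(\hat x)=f_0(\hat x)$. Averaging over the random choices yields $M/2\le(T+1)(m-1)$. $\square$

Inequality (4.2) is trivially true when $M<m$, so we need not check $M\ge m$ in the applications.

### 4.2. A multilevel family of supports.

We need a large family for which $K_0$ contains no feasible $x$ of the regularized program. If $A,A'\subseteq[n]$ and $y\in Y$, then $\sum_i(1-y_i)\le\kappa$ implies

$$
(4.3)\qquad |A\cup A'|-\kappa\le y(A)+y(A').
$$

So two supports on which $y$ is small must be close to each other. This suggests choosing the supports from a code over an alphabet of size about $t^{-q}$. A single code of fixed relative distance, however, loses a fixed fraction of the exponent $\kappa$.

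We avoid this loss by encoding each bit of the alphabet separately, as in Construction C of Leech and Sloane [16]. Every bit that has been decoded halves the set of coordinates still in play, and this allows a smaller distance for the next bit.

Let $1<p\le\infty$, let $H$ be the binary entropy function, and put

$$
\rho:=2^{-1/(2q)},\qquad \delta:=\frac{1-\rho}{8},\qquad \eta_j:=\frac{\rho^j}{2},\qquad b:=2^{-\sum_{j\ge0}H(\eta_j)}.
$$

Since $H(\eta)\le2\sqrt\eta$, the series converges and $b>0$. All these constants depend on $p$ only.

**PROPOSITION 4.2.** *Let $d=2^L$ with an integer $L\ge0$, and suppose that $\kappa d\le n$ and $td^{1/q}\le\delta$. Then there is a family $\mathcal F$ of at least $(bd)^\kappa$ subsets of $[n]$, each with $\kappa$ elements, that has the following property. If $\nu$ is a probability vector on $\mathcal F$, if*

$$
x=\kappa^{-1/p}\sum_{A\in\mathcal F}\nu_A1_A,
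$$

*and if $\|x\circ y\|_p\le t$ for some $y\in Y$, then $\nu_A>1/2$ for some $A\in\mathcal F$.*

*Proof.* For $j=0,\dots,L-1$, let $\mathcal C_j\subseteq\{0,1\}^\kappa$ be a maximal set of words whose pairwise Hamming distances exceed $\eta_j\kappa$. The balls of radius $\eta_j\kappa$ around these words cover $\{0,1\}^\kappa$. Since $\eta_j\le1/2$, each ball has at most $2^{\kappa H(\eta_j)}$ elements. Therefore $|\mathcal C_j|\ge2^{\kappa(1-H(\eta_j))}$.

Identify $\kappa d$ of the $n$ indices with $[\kappa]\times\{0,1\}^L$. For $c=(c^0,\dots,c^{L-1})\in\mathcal C_0\times\dots\times\mathcal C_{L-1}$, put

$$
A(c):=\{(l,c^0_l,\dots,c^{L-1}_l)\mid l\in[\kappa]\}.
$$

These sets are distinct, and they form $\mathcal F$. Thus $|\mathcal F|=\prod_j|\mathcal C_j|\ge(bd)^\kappa$.

Let $\nu,x,y$ be as in the statement. A *cluster of level $j$* is the family of all $A(c)$ with prescribed words $c^0,\dots,c^{j-1}$. The only cluster of level $0$ is $\mathcal F$, and clusters of level $L$ have a single member. Let $m_j$ be the largest $\nu$-mass of a cluster of level $j$, so that $m_0=1$. We claim that

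$$
(4.4)\qquad m_{j+1}\ge m_j-4\delta\rho^j\qquad(0\le j<L).
$$

Take a cluster $\mathcal B$ of level $j$ with mass $m_j$. Its members lie in a common set $U$ of $\kappa d2^{-j}$ indices. Since all terms are nonnegative, Hölder's inequality gives

$$
\sum_{A\in\mathcal B}\nu_A\,y(A)\le\kappa^{1/p}\sum_{i\in U}x_iy_i\le\kappa^{1/p}|U|^{1/q}\,t=\kappa\,td^{1/q}\,2^{-j/q}\le\kappa\delta\rho^{2j}.
$$

By Markov's inequality, the members of $\mathcal B$ with $y(A)>\kappa\rho^j/4$ have total mass at most $4\delta\rho^j$.

Let $A(c)$ and $A(\tilde c)$ be two of the remaining members. Each position in which $c^j$ and $\tilde c^j$ differ contributes an element to $A(\tilde c)\setminus A(c)$. By (4.3), the Hamming distance between $c^j$ and $\tilde c^j$ is therefore at most

$$
|A(c)\cup A(\tilde c)|-\kappa\le\kappa\rho^j/2=\eta_j\kappa .
$$

Hence $c^j=\tilde c^j$. All remaining members thus belong to one cluster of level $j+1$, which proves (4.4).

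Summing (4.4) over $j<L$ gives $m_L>1-4\delta/(1-\rho)=1/2$. $\square$

### 4.3. The main result.

We can now determine the complexity up to a constant factor in the base.

**THEOREM 4.3.** *For every $p\in(1,\infty]$ there is a constant $c_p>0$ such that, for all $1\le\kappa<n$ and $0<t<1$,*

$$
(c_pD)^\kappa-1\le N_p(n,\kappa,t)\le2(3D)^\kappa,\qquad D:=\min\{n/\kappa,\ t^{-q}\}.
$$

*The upper bound is attained by a deterministic method with binary output. For $p=\infty$, both bounds also hold if the output is required to be feasible for $\mathrm{NLP}(t)$.*

*Proof.* If $D=t^{-q}$, the upper bound is Theorem 3.3. Otherwise, solve $\mathrm P(S)$ for all $\binom n\kappa\le(3n/\kappa)^\kappa$ sets with $\kappa$ elements.

For the lower bound, put $c_p:=b\delta^q/4$. If $\delta^qD<1$, there is nothing to prove. Otherwise let $d$ be the largest power of two with $d\le\delta^qD$. Then $\kappa d\le n$ and $td^{1/q}\le\delta$, so Proposition 4.2 applies. Take

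$$
\mathcal A:=\{\kappa^{-1/p}1_A\mid A\in\mathcal F\}\subseteq X,\qquad m:=2 .
$$

Then $M\ge(b\delta^qD/2)^\kappa$, and the proposition shows that

$$
(4.5)\qquad \|x\circ y\|_p>t\qquad\text{for all }x\in K_0,\ y\in Y.
$$

Any $t$-solution $(\hat x,\hat y)$ for $f_a$ therefore has $\hat x\notin K_0$, so that $f_a(\hat x)=0<f_0(\hat x)$. Lemma 4.1 gives

$$
N_p(n,\kappa,t)+1\ge M/2\ge(c_pD)^\kappa .
$$

The assertion about $\mathrm{NLP}(t)$ follows from (2.1). $\square$

*Remark 1.* The same family bounds the size of certificates. By (4.5) and compactness, $\mathrm R_p(t)$ has a positive optimal value for the objective $f_0$. A convex set on which $f_0$ is positive contains at most one member of $\mathcal A$, because midpoints of distinct members lie in $K_0$; compare the midpoint argument in [18]. Hence any branching scheme that proves $v^*>0$ by minimizing $f_0$ over convex sets covering the feasible set needs at least $M$ such sets, whatever disjunctions it uses.

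For explicitly given linear constraints, a standard grouping argument gives a conditional counterpart. It shows that the exponent in Corollary 3.4 cannot be lowered unless the strong exponential time hypothesis fails.

**PROPOSITION 4.4.** *Let $p=\infty$ and $0<\alpha<1$. Suppose that, for arbitrarily small $t>0$, some algorithm finds binary $t$-solutions for $f=0$ and rational polytopes $X\subseteq[0,1]^n$ in time $t^{-(1-\alpha)\kappa}$ times a polynomial in the input length. Then, for every fixed $s$, satisfiability of $s$-CNF formulas in $V$ variables can be decided in time $2^{(1-\alpha/2)V}$ times a polynomial.*

*Proof.* For a small admissible $t$, choose the integer $k$ with $s2^k<1/t\le s2^{k+1}$. Split the Boolean variables into $\kappa=\lceil V/k\rceil$ groups of size at most $k$. Introduce a variable $x_{l\sigma}\ge0$ for every assignment $\sigma$ of group $l$, and require $\sum_\sigma x_{l\sigma}=1$ for each $l$. For each clause, require that the sum of those $x_{l\sigma}$ for which $\sigma$ satisfies the clause is at least $1$.

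A satisfying assignment gives a feasible point with $\kappa$ nonzero components. Conversely, each of the above sums has at most $s2^k$ terms, so it contains a term larger than $t$. A binary $t$-solution therefore has exactly one such component in each group, and these components define a satisfying assignment.

Run the algorithm up to its time bound and check the output. We have

$$
t^{-(1-\alpha)\kappa}\le(s2^{k+1})^{(1-\alpha)(V/k+1)},
$$

which is $O(2^{(1-\alpha/2)V})$ if $t$ is fixed and small enough. $\square$

### 4.4. Comparison of regularizations.

The assumptions $t>0$ and $p>1$ are both necessary for a bound independent of $n$. The case $p=1$ is of interest because $\sum_i|x_i|y_i$ is the natural penalty term for the constraints $x_iy_i=0$.

**PROPOSITION 4.5.** (a) *For every $p$ we have $N_p(n,\kappa,0)\ge\frac12\binom n\kappa-1$.*

(b) *For $0<t<1/4$ we have $N_1(n,\kappa,t)\ge\frac12\big(\frac12\lfloor n/\kappa\rfloor^{1-4t}\big)^\kappa-1$.*

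*Proof.* In both parts we apply Lemma 4.1 with $m=2$ to vectors $\kappa^{-1/p}1_A$. It suffices to verify (4.5).

(a) Take all sets $A$ with $\kappa$ elements. Every point of $K_0$ gives positive weight to at least two of them, so it has more than $\kappa$ nonzero components.

(b) Let $d=\lfloor n/\kappa\rfloor$, and take a maximal code in $[d]^\kappa$ whose pairwise distances exceed $4t\kappa$. A ball of radius $4t\kappa$ has at most $2^\kappa d^{4t\kappa}$ elements, so $M\ge(d^{1-4t}/2)^\kappa$. Identify each word with its graph $A\subseteq[\kappa]\times[d]$. By (4.3), for any $y\in Y$ at most one of these sets has $y(A)\le2t\kappa$. For $x\in K_0$ the other sets carry weight at least $1/2$, so

$$
\|x\circ y\|_1=\kappa^{-1}\sum_A\nu_A\,y(A)>t .\qquad\square
$$

Theorem 4.3 says little when $t$ is large. For the regularization of [7], we can locate exactly the value of $t$ at which exponential growth in $\kappa$ begins.

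**THEOREM 4.6.** *Let $p=\infty$, and consider the task of finding a feasible point of $\mathrm{NLP}(t)$ with $f(x)\le v^*$.*

(a) *If $t\ge1/2$, one query suffices for every instance.*

(b) *Let $t<1/2$, let $n\ge2\kappa$, and let $m$ be an integer with $m>2/(1-2t)^3$. Then every randomized method with success probability at least $1/2$ needs at least $\frac1{2m}\exp\big(\kappa/(2m^2)\big)-1$ queries in the worst case.*

*Proof.* (a) Minimize $f$ over $\{x\in X\mid\|x\|_1\le\kappa\}$. This set contains the feasible set of (1.1), so the solution has $f(x)\le v^*$. Put $y_i=1-|x_i|$. Then $y\in Y$ and $\min\{|x_i|,y_i\}\le1/2$.

(b) Take a maximal set of vectors $\sigma\in\{-1,1\}^\kappa$ whose pairwise inner products are at most $\kappa/m$. By Hoeffding's inequality, each such vector has an inner product above $\kappa/m$ with at most a fraction $\exp(-\kappa/(2m^2))$ of all sign vectors. So the set has $M\ge\exp(\kappa/(2m^2))$ members. Let $\mathcal A$ consist of the corresponding vectors $\frac12(e+\sigma,\,e-\sigma,\,0)\in\{0,1\}^n$.

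Every $x\in K_0$ has the form $\frac12(e+u,\,e-u,\,0)$, where $u=\sum_\sigma\nu_\sigma\sigma$ and $\nu_\sigma\le1/m$. Hence

$$
\|u\|_2^2\le\kappa\sum_\sigma\nu_\sigma^2+\frac\kappa m\le\frac{2\kappa}m<(1-2t)^3\kappa .
$$

Suppose that $(x,y)$ is feasible for $\mathrm{NLP}(t)$. Since $x_i>t$ forces $1-y_i\ge1-t$, at most $\kappa/(1-t)$ components of $x$ exceed $t$. Each pair $(x_l,x_{\kappa+l})$, $l\in[\kappa]$, sums to one and so contains such a component. Consequently, at least $2\kappa-\kappa/(1-t)\ge(1-2t)\kappa$ pairs contain exactly one, and for these pairs $|u_l|\ge1-2t$. This gives $\|u\|_2^2\ge(1-2t)^3\kappa$, a contradiction.

Thus every admissible output lies outside $K_0$, and Lemma 4.1 applies. $\square$

## 5. Exactly sparse solutions.

By Proposition 4.5(a), exact sparsity and the exact optimal value cannot both be obtained at a cost independent of $n$. So far the tolerance has been placed in the cardinality constraint. We now move it to the objective value, for two basic problem classes.

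### 5.1. Lipschitz objectives.

Without a cardinality constraint, minimizing a 1-Lipschitz convex function over the Euclidean unit ball to accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-2})$ subgradient evaluations in high dimension [19]. The next theorem is the sparse counterpart of that result.

**THEOREM 5.1.** *There are absolute constants $c,C>0$ with the following properties. Let $X$ be the Euclidean unit ball, let $0<\varepsilon<1$, and put $D=\min\{n/\kappa,\varepsilon^{-2}\}$. Consider the task of finding a feasible point of (1.1) with $f(x)\le v^*+\varepsilon$, where $f$ is convex and 1-Lipschitz in the Euclidean norm.*

(a) *A deterministic method solves this task with at most $(CD)^\kappa\log(2/\varepsilon)$ evaluations of $f$ and a subgradient.*

(b) *Every randomized method with success probability at least $1/2$ needs at least $(cD)^\kappa-1$ queries in the worst case, even if it may use all queries of Definition 2.2.*

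*Proof.* (a) Put $X_S=\{x\in X\mid x_{S^c}=0\}$. If $|S|=\kappa$, a cutting plane method minimizes $f$ over $X_S$ to accuracy $\varepsilon$ with $O(\kappa^2\log(2/\varepsilon))$ evaluations [19]. Let $x^S$ be its output. If $D=n/\kappa$, doing this for all such $S$ proves the claim.

Otherwise we use the tree $\mathcal T_\theta$ with $\theta=\varepsilon^2/4$. At a node with $|S|<\kappa$, take $k=\lceil4/\varepsilon^2\rceil$ projected subgradient steps on $X_S$, starting at $0$ with step size $k^{-1/2}$. Let $x^1,\dots,x^k$ be the iterates and $g^j\in\partial f(x^j)\subseteq\mathbb R^n$ the subgradients. The usual telescoping estimate gives

$$
(5.1)\qquad \frac1k\sum_{j=1}^k(g^j)^T(x^j-z)\le k^{-1/2}\le\frac\varepsilon2\qquad\forall z\in X_S.
$$

Let $x^S$ be the best iterate and $\bar g$ the mean of the $g^j$, so that $\|\bar g\|_2\le1$. Choose $w^S_i$ proportional to $\bar g_i^2$ on $S^c$, and uniform on $S^c$ if $\bar g_{S^c}=0$.

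Let $x^*$ be a global minimizer with support $S^*$. Convexity and (5.1) with $z=x^*_S$ yield

$$
v^*\ge\frac1k\sum_{j=1}^k\big[f(x^j)+(g^j)^T(x^*-x^j)\big]\ge f(x^S)-\frac\varepsilon2-\|\bar g_{S^*\setminus S}\|_2 .
$$

Call $S$ successful if $f(x^S)\le v^*+\varepsilon$. The set $S^*$ is successful, by this inequality if $|S^*|<\kappa$ and by construction otherwise. For an unsuccessful $S\subseteq S^*$, the inequality gives $\|\bar g_{S^*\setminus S}\|_2>\varepsilon/2$, and hence $w^S(S^*)\ge\theta$. By Lemma 3.2(b), the best point found in the tree solves the task.

By Lemma 3.2(a), the number of evaluations is at most

$$
2(12/\varepsilon^2)^{\kappa-1}k+(12/\varepsilon^2)^\kappa\,O\big(\kappa^2\log(2/\varepsilon)\big),
$$

which has the asserted form.

(b) Use the family from the proof of Theorem 4.3 with $p=2$ and $t=\varepsilon$, and take $\omega=\|\cdot\|_2$. Let $\hat x$ have support $S$ with $|S|\le\kappa$. Then $1_{S^c}\in Y$, and (4.5) gives

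$$
\|x-\hat x\|_2\ge\|x\circ1_{S^c}\|_2>\varepsilon\qquad\forall x\in K_0 .
$$

Hence $f_0(\hat x)>\varepsilon$. A correct output for $f_a$ has $f_a(\hat x)\le\varepsilon$, so Lemma 4.1 gives the claim with $c=c_2$. $\square$

### 5.2. Relative error and best subset selection.

The two inequalities in the next proof are familiar from the analysis of greedy selection [21], which reaches a good objective value by enlarging the support. Combined with Lemma 3.2, they give an approximation scheme that keeps the bound $\kappa$.

**THEOREM 5.2.** *Let $X=\mathbb R^n$. Suppose that $f\ge0$, that $\nabla f$ is $\Lambda$-Lipschitz, and that $f$ is $\mu$-strongly convex, with $\mu>0$, on every coordinate subspace of dimension $\kappa$. Put $\chi=\Lambda/\mu$. For $0<\varepsilon\le1$, a point with*

$$
\|x\|_0\le\kappa,\qquad f(x)\le(1+\varepsilon)v^*
$$

*can be found by solving at most $2(6\chi/\varepsilon)^\kappa$ unconstrained convex programs in at most $\kappa$ variables, each followed by one evaluation of $\nabla f$.*

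*Proof.* Let $x^S$ minimize $f$ over the vectors supported in $S$, and put $g=\nabla f(x^S)$. Then $g_S=0$. Choose $w_i^S$ proportional to $g_i^2$, and uniform on $S^c$ if $g=0$. Call $S$ successful if $f(x^S)\le(1+\varepsilon)v^*$. The support $S^*$ of a global minimizer is successful.

Let $S\subseteq S^*$. Strong convexity, and the inequality $f(x^S-g/\Lambda)\ge0$ together with the descent lemma, give

$$
\|g_{S^*}\|_2^2\ge2\mu\big(f(x^S)-v^*\big),\qquad \|g\|_2^2\le2\Lambda f(x^S).
$$

If $S$ is unsuccessful, then $f(x^S)-v^*>\frac\varepsilon2f(x^S)>0$. Hence $w^S(S^*)\ge\varepsilon/(2\chi)$. Now apply Lemma 3.2 with $\theta=\varepsilon/(2\chi)$. $\square$

For best subset selection, $f(x)=\|Bx-u\|_2^2$, and the subproblems are least squares fits on at most $\kappa$ columns. In this case $\chi$ is the largest eigenvalue of $B^TB$ divided by the least eigenvalue of any of its principal $\kappa\times\kappa$ submatrices. The number of fits depends on $n$ only through $\chi$.

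## 6. Final remarks.

For convex data in the unit cube, the regularization introduced in [7] reduces the oracle complexity of reaching the global optimal value from that of enumerating supports among $n$ variables to that of enumerating supports among about $\min\{n,\kappa/t\}$ variables. No method in this model can do better by more than a constant factor in the base.

These are worst-case results. They improve on enumeration only when $t^{-q}$ is small compared with $n/\kappa$, and they do not analyze the particular continuation scheme tested in [7]. We have not carried out numerical experiments.

Two quantitative questions remain open. The first is the exact constant in the base: repeating the randomized method gives the base $t^{-q}$, while our lower bound has the base $c_pt^{-q}$ with a small constant $c_p$. The second is whether the logarithmic factor in Theorem 5.1(a) can be removed when $n\ge\kappa/\varepsilon^2$.
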